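\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\bS}{\bm S}
\newcommand{\U}{\mathsf U_{\mathrm{joint}}}
\newcommand{\T}{\mathsf T}
\newcommand{\Res}{\mathsf R}
\newcommand{\V}{\mathcal V}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Multi-Sensitive Audits of Vector Scores:\\
Nested Wasserstein Barycenters Can Inflate Disparity Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real-valued score and $d$ categorical sensitive attributes, Fernandes Machado, Jamotton and Charpentier decompose the joint Wasserstein disparity exactly along any ordering of the attributes. They obtain nonnegative Shapley shares and, under independence, an ANOVA. We determine how much of this survives for vector scores, where their construction splits into three. If barycenters are taken one attribute at a time, the increments can sum to at least $(2-1/q)^d-1$ times the joint disparity, for a planar score and independent uniform attributes with $q$ levels. Another ordering of the same attributes is almost exact. The ratio never exceeds $6\cdot2^d$, so its worst-case order is $2^d$ when the number of levels is unrestricted. If barycenters are taken directly from the full cells, the proper nonempty coalitions have values between zero and four times the joint disparity, and planar scores approximate every such assignment. Shapley shares can then approach $5/d-4$ and $4-3/d$. A third construction, based on residual disparities, remains monotone. Under independence, nonnegative interaction energies reproduce these residuals within a factor $8\sqrt d$, and the order $\sqrt d$ is optimal for scores of dimension at least three.
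\end{abstract}

\section{Introduction}
A score can satisfy demographic parity for each sensitive attribute and still vary across their intersections. Fernandes Machado, Jamotton and Charpentier \cite{FJC} measure this variation by $\U$, the Wasserstein variance of the score laws in the intersectional cells. For a scalar score, they split $\U$ into nonnegative increments by revealing the attributes in turn and following the conditional barycenters. Every ordering gives the same total, and averaging over orderings gives a Shapley allocation.

Many models return several numbers, such as a vector of class logits or a pair of risk estimates. Cell laws, barycenters and $\U$ all make sense for these outputs, which \cite{FJC} leaves outside its theory. Exact identities should not be expected, because Wasserstein space is curved from dimension two onward. The useful question is whether they hold up to a moderate factor. We show that the path decomposition does not: in the plane, its total can exceed $\U$ by a factor exponential in the number of attributes. We also find the worst-case behavior of the coalition game and of the ANOVA.

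Iterated barycenters were studied by Boissard, Le Gouic and Loubes \cite{BLL}, who showed that they agree with the ordinary barycenter for admissible families of deformations. Without such structure, barycenters need not be associative. The closest quantitative work we know is that of von Lindheim \cite{vL}, who gives upper and lower error bounds for schemes that absorb one law at a time. An audit instead produces a product hierarchy, and we ask how the error grows with its depth. Our example uses long chains of equal atoms, a device of Andoni, Naor and Neiman \cite{ANN}. Their embedding prescribes distances between given laws. Here we must also control barycenters, and barycenters of barycenters, so we slide the chains by fractional amounts and identify the limiting geometry.

\paragraph{Contributions.}
First, we prove that the worst ratio between a nested path total and $\U$ has order $2^d$ in every dimension at least two. With independent fair binary attributes it is at least $(3/2)^d-1$. Second, we show that the normalized direct games of planar scores are dense in a cube, which gives the sharp range of their Shapley shares. Third, we show that $\sqrt d$ is the optimal order of distortion for an ANOVA of the residual disparities, under independence and in dimension at least three. The appendices contain the proofs.

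\section{Three barycentric constructions}
Let $Z\in\R^r$ have a finite second moment, and let $\bS=(S_1,\ldots,S_d)$ have finite support. For a cell $s$ of positive probability, put $\nu_s=\Law(Z\mid\bS=s)$. A \emph{barycenter} of a random law $\mu$ is a minimizer of $\beta\mapsto\E W_2^2(\mu,\beta)$ over $\mathcal P_2(\R^r)$. It exists when $\mu$ takes finitely many values, but it need not be unique \cite{AC}. The joint disparity is
\[
\U=\min_\beta\E W_2^2(\nu_{\bS},\beta).
\]
Write $[d]=\{1,\ldots,d\}$ and $S_A=(S_j)_{j\in A}$. For an ordering $\pi$, let $A_k^\pi=\{\pi(1),\ldots,\pi(k)\}$.

\paragraph{Nested barycenters.}
Start from $N_d^\pi=\nu_{\bS}$. For $k=d,\ldots,1$, let $N_{k-1}^\pi$ be a barycenter of $N_k^\pi$ conditionally on $S_{A_{k-1}^\pi}$. The attribute revealed last is thus averaged out first. The path total is
\[
\T^\pi=\sum_{k=1}^d\E W_2^2(N_k^\pi,N_{k-1}^\pi).
\]
This construction keeps the martingale property of the scalar theory.

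\paragraph{Direct barycenters.}
Let $M_A$ be a barycenter of $\nu_{\bS}$ conditionally on $S_A$, and set
\[
\V(A)=\E W_2^2(M_A,M_\varnothing).
\]
This keeps the formula defining the scalar game, with $\V(\varnothing)=0$ and $\V([d])=\U$.

\paragraph{Residual disparities.}
The disparity left when only the attributes in $B$ are hidden is
\[
\Res(B)=\E W_2^2(\nu_{\bS},M_{B^c}).
\]
It is the conditional audit denoted $\mathsf U_{B\mid B^c}$ in \cite{FJC}.

For $r=1$, the three constructions agree. The results of \cite{FJC} give
\[
N_k^\pi=M_{A_k^\pi},\qquad \T^\pi=\U,\qquad \V(A)=\U-\Res(A^c).
\]
If the attributes are also independent, there are interaction energies $\mathsf I_C\ge0$ with
\begin{equation}\label{eq:anova}
\Res(B)=\sum_{C:\,C\cap B\ne\varnothing}\mathsf I_C .
\end{equation}
None of these constructions forms a mixture of cell laws. The failures below are therefore separate from the gap between mixtures and barycenters studied in \cite{FJC}.

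\section{Nested barycenters and order dependence}

\begin{theorem}[Exponential inflation]\label{thm:nested}\leavevmode
\begin{enumerate}
\item[(a)] In every dimension, for every law of $\bS$, every ordering and every choice of barycenters,
\[
\U\le\T^\pi\le6\cdot2^d\,\U .
\]
\item[(b)] Let $d,q\ge2$, $\varepsilon>0$ and $\rho=2-1/q$, and let $\bS$ be uniform on $[q]^d$. There is a planar score with $\U>0$ such that, for every choice of barycenters,
\begin{align*}
\T^{\mathrm{id}}&\ge(\rho^d-1)\,\U,\\
W_2^2(N_0^{\mathrm{id}},\nu_s)&\ge(\rho^d-1)\,\U&&\text{for every cell }s,\\
\T^\pi&\le(1+\varepsilon)\,\U&&\text{whenever }\pi(d)\ne d.
\end{align*}
The cell laws can be taken to be finitely supported, or to be finite mixtures of nondegenerate Gaussians.
\end{enumerate}
\end{theorem}

Letting $q\to\infty$ shows that the supremum of $\T^\pi/\U$ lies between $2^d-1$ and $6\cdot2^d$ for each $r\ge2$. The choice $q=d$ already gives $2^{d-1}-1$. The second inequality in (b) says that the final nested barycenter is far from all the laws it summarizes. The third says that exchanging the last two attributes removes almost all of the inflation.

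\paragraph{How the example works.}
Draw a $q$-ary tree of depth $d$, and join each leaf to a common sink. Fill the edges with closely spaced equal atoms. The cell laws differ only in the leaf that holds one spare atom. Transport can move the spare atom cheaply by shifting a whole chain one place. All cell laws are thus close to the law whose spare atom is at the sink.

We space the atoms so that, between siblings, the route through their parent is slightly cheaper than the route through the sink. Their barycenter then moves up the tree and away from the sink. This makes room for a more expensive edge at the next level, and the effect compounds. With four cells, the limiting values are $\U=3/4$, $\T^{(1,2)}=5/4$ and $\T^{(2,1)}=3/4$.

\section{The direct game and its Shapley allocation}
Returning to the full cells for each coalition prevents errors from compounding. It gives a uniform bound on $\V$, but no further inequality among the proper coalitions.

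\begin{theorem}[Range of the direct game]\label{thm:direct}
In every dimension and for every choice of barycenters, $0\le\V(A)\le4\,\U$. Conversely, let $d\ge2$ and $\varepsilon>0$, and prescribe $v_A\in[0,4]$ for each $\varnothing\ne A\subsetneq[d]$. There are independent uniform categorical attributes and a finitely supported planar score such that $\U>0$, every $M_A$ is unique, and
\[
\bigl|\V(A)/\U-v_A\bigr|\le\varepsilon
\qquad(\varnothing\ne A\subsetneq[d]).
\]
\end{theorem}

The example starts from the familiar pair of planar laws with two distinct midpoints. A small perturbation selects one midpoint, and the selection can be prescribed separately for each coalition. The number of attribute levels depends on $d$ and $\varepsilon$.

Let $\phi_j$ be the Shapley value of $\V$. It is the mean of $\V(A\cup\{j\})-\V(A)$ when $A$ is the set preceding $j$ in a uniform ordering.

\begin{corollary}[Range of a Shapley share]\label{cor:shapley}
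If $d\ge2$ and $\U>0$, then
\[
\frac5d-4\le\frac{\phi_j}{\U}\le4-\frac3d .
\]
Planar scores with independent attributes approach both endpoints.
\end{corollary}

The shares still sum to one. With two attributes, however, they can approach $-150\%$ and $250\%$.

\section{Residual disparities and interactions}
The function $\Res$ is nondecreasing, since the barycenter of a stratum is a competitor in each of its substrata. Hence $A\mapsto\U-\Res(A^c)$ is a monotone game in every dimension, with nonnegative Shapley values summing to $\U$. What it can lose is the interaction formula \eqref{eq:anova}.

\begin{theorem}[Optimal order of ANOVA distortion]\label{thm:anova}\leavevmode
\begin{enumerate}
\item[(a)] If the attributes are independent, then in every dimension there are numbers $\mathsf I_C\ge0$ such that, with $K=8\sqrt d$,
\begin{equation}\label{eq:distortion}
\Res(B)\le\sum_{C:\,C\cap B\ne\varnothing}\mathsf I_C\le K\,\Res(B)
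\qquad\text{for all }B\subseteq[d].
\end{equation}
\item[(b)] For every $d$, there is a score in $\R^3$ with independent fair binary attributes for which \eqref{eq:distortion}, with $\mathsf I_C\ge0$, forces $K\ge\lfloor\sqrt d\rfloor/7$.
\end{enumerate}
\end{theorem}

Part (b) limits every attempt to replace quantile functions by another Hilbert representation. If $\Phi$ maps cells into a Hilbert space, the Hoeffding decomposition gives
\[
\E\bigl\|\Phi(\bS)-\E\{\Phi(\bS)\mid S_{B^c}\}\bigr\|^2
=\sum_{C:\,C\cap B\ne\varnothing}\mathsf I_C,\qquad \mathsf I_C\ge0.
\]
Sliced, linearized and kernel representations are all covered, even if they are chosen after seeing the cell laws.

The lower bound is a short combination of the embedding of \cite{ANN} with the comparison of rows and transversals in the metric Kwapie\'n--Sch\"utt inequality \cite{NS16}. The upper bound approximates $\Res$ by the square root of an additive set function. Such approximations appear in \cite{GHIM,BDFKNR}, with logarithmic factors for general submodular or subadditive functions; see also \cite{DDSSS}. Lemma~\ref{lem:sketch} avoids these factors, so that the two orders match.

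\section{Discussion}
The scalar theory gets several properties from a single construction. For vector scores an auditor must choose among them. Nested barycenters keep the martingale structure, but their total can depend exponentially on the ordering. Direct barycenters keep the correct total, but their shares can be negative. Residual disparities give an exact nonnegative allocation, although an interpretation through interaction energies can distort them by order $\sqrt d$. Of the three, the residual game is the safest basis for reporting shares.

These are worst-case statements about population laws. The examples in Theorem~\ref{thm:nested} have fine spatial structure and a disparity that is small relative to the variance of the score. Those in Theorem~\ref{thm:direct} lie near a tie between barycenters. We do not claim that either is typical of fitted models. Two gaps remain. For fair binary attributes, we only place the exponential base between $3/2$ and $2$. For planar scores, we do not know whether the order $\sqrt d$ in Theorem~\ref{thm:anova} is necessary.

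\appendix

\section{Couplings and the nested upper bound}
We first recall the multi-marginal description of barycenters \cite{AC}.

\begin{lemma}[Barycenters and couplings]\label{lem:glue}
Let $\mu_1,\ldots,\mu_m\in\mathcal P_2(\R^r)$ have positive weights $p_i$ summing to one. For a coupling $(X_i)$ of these laws, put
\[
\bar X=\sum_ip_iX_i,\qquad
\mathcal C(X)=\frac12\sum_{i,l}p_ip_l\E|X_i-X_l|^2 .
\]
\begin{enumerate}
\item[(i)] For every $\beta$, we have $\sum_ip_iW_2^2(\mu_i,\beta)\ge\frac12\sum_{i,l}p_ip_lW_2^2(\mu_i,\mu_l)$.
\item[(ii)] The barycenters are exactly the laws of $\bar X$ under couplings that minimize $\mathcal C$.
\item[(iii)] If $\Law(Y)$ is a barycenter and each $(Y,X_i)$ is an optimal coupling, then $Y=\bar X$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Y\sim\beta$ and glue optimal couplings $(Y,X_i)$. Then
\[
\sum_ip_iW_2^2(\mu_i,\beta)=\mathcal C(X)+\E|\bar X-Y|^2,
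\]
which gives (i). Conversely, every coupling satisfies $\sum_ip_iW_2^2(\mu_i,\Law(\bar X))\le\mathcal C(X)$. The two minimization problems therefore have the same value. The equality cases give (ii) and (iii).
\end{proof}

By (ii), barycenters of laws carried by a subspace stay in that subspace. Our examples are thus valid in all higher dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:nested}(a)]
Relabel so that $\pi=\mathrm{id}$, and drop the superscript. Draw $X_0\sim N_0$ independently of $\bS$. Given $\bS$ and the previous positions, move from $X_{k-1}$ to $X_k$ along an optimal plan from $N_{k-1}$ to $N_k$, chosen as a function of $S_{[k]}$. Given $\bS$, we have $X_k\sim N_k$.

By construction, $S_k$ is independent of $(X_0,\ldots,X_{k-1})$ given $S_{[k-1]}$. Lemma~\ref{lem:glue}(iii) then shows that $(X_k)$ is a martingale for $\sigma(S_{[k]},X_0,\ldots,X_k)$. Put
\[
h_k^2=\E W_2^2(N_k,N_{k-1})=\E|X_k-X_{k-1}|^2,
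\qquad t_k=\sum_{i>k}h_i^2 .
\]
Orthogonality of the increments gives
\[
\E W_2^2(N_k,\nu_{\bS})\le\E|X_d-X_k|^2=t_k .
\]
The case $k=0$ yields $\U\le t_0=\T$.

The law $M_\varnothing$ is a competitor in the problem defining $N_{k-1}$. By Minkowski's inequality,
\[
h_k\le\{\E W_2^2(N_k,M_\varnothing)\}^{1/2}\le\sqrt{t_k}+\sqrt{\U}.
\]
Hence $t_{k-1}=t_k+h_k^2\le(\sqrt{2t_k}+\sqrt{\U})^2$. Starting from $t_d=0$, we obtain
\[
\sqrt{t_0}\le\frac{2^{d/2}-1}{\sqrt2-1}\sqrt{\U}.
\]
Since $(\sqrt2-1)^{-2}<6$, the bound follows.
\end{proof}

\section{The exponential example}

\subsection{Sliding chains of atoms}
Fix a finite graph drawn in the plane with straight edges that meet only at common endpoints. Orient each edge $e\in\mathcal E$ from $a_e$ to $b_e$, let $\ell_e=|b_e-a_e|$, and give it a weight $w_e>0$. Equip $\R^{\mathcal E}$ with the inner product $\langle f,g\rangle=\sum_ew_ef_eg_e$. Let $\Lambda$ be the lattice of integer circulations, that is, the vectors in $\mathbb Z^{\mathcal E}$ with equal inflow and outflow at every vertex.

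Put $n_e=\lceil n\ell_e^2/w_e\rceil$. Let $\Omega_n$ be the set of labels $(e,i)$ with $0\le i<n_e$, under the uniform probability. For $f\in\R^{\mathcal E}$, define
\[
x^f_{e,i}=a_e+\frac{i+f_e}{n_e}(b_e-a_e),\qquad
X_n(f)=\sqrt{n|\Omega_n|}\;x^f,\qquad
\mu_n(f)=\Law\{X_n(f)\}.
\]
The map $f\mapsto X_n(f)$ is affine, and
\begin{equation}\label{eq:isometry}
\E|X_n(f)-X_n(g)|^2=\sum_e\frac{n\ell_e^2}{n_e}(f_e-g_e)^2
\longrightarrow\|f-g\|^2 .
\end{equation}

\begin{lemma}[Limiting distance]\label{lem:chains}
For fixed $f,g\in\R^{\mathcal E}$,
\[
W_2\{\mu_n(f),\mu_n(g)\}\longrightarrow\min_{c\in\Lambda}\|g-f+c\| .
\]
\end{lemma}

\begin{proof}
By Birkhoff's theorem, the squared distance is the minimum of $n\sum_\omega|x^f_\omega-x^g_{\sigma\omega}|^2$ over permutations $\sigma$ of $\Omega_n$.

For the upper bound, fix $c\in\Lambda$. Send $(e,i)$ to $(e,i+c_e)$ whenever the latter is a label. The cost of these pairs tends to $\|g-f+c\|^2$. There remain $O(1)$ sources and targets, each within $O(1/n)$ of a vertex. At each vertex, the number of remaining sources minus that of remaining targets is the net inflow of $c$, which is zero. Matching them locally adds $O(1/n)$ to the cost.

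For the lower bound, let $\sigma$ be optimal. Its cost is bounded by \eqref{eq:isometry}, so
\begin{equation}\label{eq:local}
\max_\omega|x^0_\omega-x^0_{\sigma\omega}|=O(n^{-1/2}).
\end{equation}
Fix $0<\eta<1/4$, and call $(e,i)$ \emph{central} if $\eta\le i/n_e\le1-\eta$. The part of $e$ with parameter in $[\eta/2,1-\eta/2]$ has positive distance from the other edges. For large $n$, \eqref{eq:local} shows that labels in this part have their images and preimages on $e$. It also shows that central labels are mapped into this part.

Two matched pairs lying on one edge preserve order, since otherwise a swap would strictly lower the cost. Consecutive central labels must then have consecutive images. Indeed, a label between their images would have a preimage strictly between them. Thus there are integers $c_e=O(\sqrt n)$ such that $\sigma(e,i)=(e,i+c_e)$ for all central labels.

To see that $c\in\Lambda$, assign $(e,i)$ to $a_e$ if $i<n_e/2$, and to $b_e$ otherwise. A noncentral label is at distance bounded below from all labels assigned to other vertices. By \eqref{eq:local}, it keeps its assignment under $\sigma$. Exactly $|c_e|$ central labels of $e$ change assignment, in the direction given by the sign of $c_e$. A permutation sends as many labels out of a set as into it, so $c$ is a circulation.

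The central labels alone cost at least $(1-2\eta-o(1))\|g-f+c\|^2$, where the $o(1)$ does not depend on $c$. Let $n\to\infty$, and then $\eta\to0$.
\end{proof}

Call $g$ \emph{short} if $2\langle g,c\rangle\le\|c\|^2$ for all $c\in\Lambda$. This is equivalent to $\min_{c\in\Lambda}\|g+c\|=\|g\|$. Call $g$ \emph{strictly short} if $\lambda g$ is short for some $\lambda>1$. The short vectors form a convex set containing zero, so one $\lambda$ serves for any finite family of strictly short vectors.

The next lemma is an asymptotic form of the extendable-geodesic argument of \cite{ALP}.

\begin{lemma}[Limiting barycenter]\label{lem:bary}
Let $f_1,\ldots,f_q\in\R^{\mathcal E}$ have strictly short pairwise differences, mean $\bar f$, and variance $v=q^{-1}\sum_i\|f_i-\bar f\|^2$. Suppose that $W_2\{\nu_{i,n},\mu_n(f_i)\}\to0$ for each $i$. Then any equal-weight barycenters $\beta_n$ of $(\nu_{i,n})_{i\le q}$ satisfy
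\[
W_2\{\beta_n,\mu_n(\bar f)\}\to0,
\qquad
\frac1q\sum_iW_2^2(\nu_{i,n},\beta_n)\to v .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:isometry}, the competitor $\mu_n(\bar f)$ has cost at most $v+o(1)$. The distances $W_2(\nu_{i,n},\beta_n)$ are therefore bounded. It follows that
\[
J_n=\frac1q\sum_iW_2^2\{\mu_n(f_i),\beta_n\}
\]
differs from the optimal cost by $o(1)$, and $J_n\le v+o(1)$.

Choose $\lambda>1$ so that the vectors $g_i=\bar f+\lambda(f_i-\bar f)$ have short differences, and put $\theta=1/\lambda$. On an extension of $\Omega_n$, couple $Y_i\sim\beta_n$ optimally with $X_n(f_i)$. Since $X_n(f_i)=(1-\theta)X_n(\bar f)+\theta X_n(g_i)$,
\begin{align*}
\E|Y_i-X_n(f_i)|^2
={}&(1-\theta)\E|Y_i-X_n(\bar f)|^2+\theta\,\E|Y_i-X_n(g_i)|^2\\
&-\theta(1-\theta)\E|X_n(g_i)-X_n(\bar f)|^2 .
\end{align*}
Lemmas~\ref{lem:glue}(i) and~\ref{lem:chains} give $q^{-1}\sum_iW_2^2\{\beta_n,\mu_n(g_i)\}\ge\lambda^2v-o(1)$. Averaging the identity over $i$ thus yields
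\begin{align*}
J_n&\ge(1-\theta)W_2^2\{\beta_n,\mu_n(\bar f)\}+\theta\lambda^2v-\theta(1-\theta)\lambda^2v-o(1)\\
&=(1-\theta)W_2^2\{\beta_n,\mu_n(\bar f)\}+v-o(1).
\end{align*}
Comparison with $J_n\le v+o(1)$ proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nested}(b)}

\paragraph{The graph.}
Take the tree of words of length at most $d$ over $[q]$. A word of length $k$ has height $d-k$, and the leaves are the cells. Join every leaf to one further vertex, the sink. Draw the tree in horizontal layers in lexicographic order, with the sink below the leaves, and orient all edges downward. This drawing has no crossings.

Let $\delta=\min(\varepsilon/2,q^{-d})$. Give the sink edges weight $w_0$, and the edges from height $j$ to height $j-1$ weight $w_j$, where
\[
w_0=1+\delta,\qquad w_1=1,\qquad w_j=2(\rho-1)\rho^{j-2}\quad(j\ge2).
\]
All weights are at least one. Since $2(\rho-1)=\rho-1/q$, induction gives
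\begin{equation}\label{eq:weights}
\sum_{i=0}^jw_i=2\rho^{j-1}+\delta,
\qquad
\sum_{i=1}^jq^{i-j}w_i=\rho^{j-1}
\qquad(1\le j\le d).
\end{equation}

Let $f_s$ be the indicator of the tree path from the root to the leaf $s$, and let $y_s$ be the indicator of the sink edge at $s$. Choose any cell laws with
\[
W_2\{\nu_{s,n},\mu_n(f_s)\}\to0 .
\]
They may be the laws $\mu_n(f_s)$ themselves, or their convolutions with a centered Gaussian of vanishing variance.

Every oriented simple cycle passes through the sink and has the form $c_{st}=f_s+y_s-f_t-y_t$ for distinct leaves $s,t$. If their lowest common ancestor has height $j$, then \eqref{eq:weights} gives
\begin{equation}\label{eq:cycle}
\|c_{st}\|^2=4\rho^{j-1}+2\delta .
\end{equation}
Each $c\in\Lambda$ is a sum of simple cycles $c^{(l)}$ with no cancellation on any edge, and then $\|c\|^2\ge\sum_l\|c^{(l)}\|^2$. So $g$ is short if $2\langle g,c_{st}\rangle\le\|c_{st}\|^2$ for all $s\ne t$. It is strictly short if these finitely many inequalities are strict.

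\paragraph{The joint disparity.}
The vectors $f_s+y_s$ are all congruent modulo $\Lambda$. Fix one of them and call it $u$. Lemma~\ref{lem:chains} gives
\begin{equation}\label{eq:sink}
W_2\{\nu_{s,n},\mu_n(u-y_s)\}\to0 .
\end{equation}
Let $\bar y$ be the mean of the $y_s$. The competitor $\mu_n(u-\bar y)$ shows that
\begin{equation}\label{eq:Uupper}
\limsup_n\U\le\|y_s-\bar y\|^2=(1+\delta)(1-q^{-d})<1 .
\end{equation}
For $s\ne t$ and $c\in\Lambda$, the integer flow $f_s-f_t+c$ is unbalanced at the nonadjacent vertices $s$ and $t$. It uses at least two edges, so its squared norm is at least two. Lemmas~\ref{lem:glue}(i) and~\ref{lem:chains} now give
\begin{equation}\label{eq:Ulower}
\liminf_n\U\ge1-q^{-d}.
\end{equation}

\paragraph{The identity ordering.}
For a tree vertex $a$, let $f_a$ be the mean of $f_s$ over the leaves below $a$. A leaf counts as below itself. Let $a,b$ be distinct children of a vertex of height $j$, and put $g=f_a-f_b$. On a tree edge leaving height $i$ that enters $a$ or lies below $a$, we have $g=q^{i-j}$. The corresponding values for $b$ are $-q^{i-j}$, and $g$ vanishes elsewhere. By \eqref{eq:weights},
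\[
\langle g,f_s+y_s\rangle=\langle g,f_s\rangle=
\begin{cases}
\rho^{j-1},&s\text{ below }a,\\
-\rho^{j-1},&s\text{ below }b,\\
0,&\text{otherwise}.
\end{cases}
\]
In particular, $\|g\|^2=2\rho^{j-1}$. If $\langle g,c_{st}\rangle\ne0$, the lowest common ancestor of $s$ and $t$ has height at least $j$. Then \eqref{eq:cycle} gives
\[
2\langle g,c_{st}\rangle\le4\rho^{j-1}<\|c_{st}\|^2 .
\]
Thus $g$ is strictly short.

Apply Lemma~\ref{lem:bary} from the leaves upward. The nested barycenter at each vertex $a$ is within $o(1)$ of $\mu_n(f_a)$. The cost of the step at height $j$ tends to $(1-1/q)\rho^{j-1}=\rho^j-\rho^{j-1}$. Summing over $j$, we find
\begin{equation}\label{eq:bad}
\T^{\mathrm{id}}\to\rho^d-1 .
\end{equation}

Next consider the root $\varnothing$. By symmetry, $\langle f_\varnothing,f_t+y_t\rangle$ does not depend on $t$, so $f_\varnothing$ is orthogonal to $\Lambda$. The positively oriented edges of any simple cycle $c$ carry half its weight, so $2\langle f_s,c\rangle\le\|c\|^2$. Hence $f_s-f_\varnothing$ is short. Its squared norm does not depend on $s$. By the Euclidean law of total variance, it equals the sum $\rho^d-1$ of the step variances. Therefore
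\begin{equation}\label{eq:far}
W_2^2(N_0^{\mathrm{id}},\nu_{s,n})\to\rho^d-1
\qquad\text{for every }s.
\end{equation}

\paragraph{Orderings with $\pi(d)\ne d$.}
Use the representatives $u-y_s$ from \eqref{eq:sink}, and represent each stratum by their mean over its cells. Let $g$ be the difference of two representatives that are averaged together. It is supported on sink edges. Each simple cycle $c$ has two such edges and satisfies $\|c\|^2>2w_0$.

In the first averaging step, $g=y_t-y_s$, where $s$ and $t$ differ in coordinate $\pi(d)<d$. We have $2\langle g,c\rangle\le2w_0$ unless $c=c_{ts}$. For that cycle the common ancestor has height at least two, and
\[
2\langle g,c_{ts}\rangle=4+4\delta<4\rho+2\delta\le\|c_{ts}\|^2 .
\]
In later steps, every entry of $g$ has absolute value at most $1/q\le1/2$. Again $2\langle g,c\rangle\le2w_0$. All these differences are therefore strictly short. Lemma~\ref{lem:bary} and the Euclidean law of total variance give
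\begin{equation}\label{eq:good}
\T^\pi\to\E\|y_{\bS}-\bar y\|^2=(1+\delta)(1-q^{-d}).
\end{equation}

The limits \eqref{eq:bad}--\eqref{eq:good} hold along every sequence of choices of barycenters, and hence uniformly over those choices. Together with \eqref{eq:Uupper}, \eqref{eq:Ulower} and $\delta<\varepsilon$, they prove the theorem for all sufficiently large $n$. \qed

\section{Proofs for the direct game}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Optimality gives $\E W_2^2(M_A,\nu_{\bS})\le\E W_2^2(M_\varnothing,\nu_{\bS})=\U$. Minkowski's inequality then gives $\V(A)\le4\,\U$. We prove the converse in three steps.

\emph{Step 1: a barycenter with two possible positions.}
Identify $\R^2$ with $\mathbb C$. Fix $m\ge2$ and put $\alpha=\pi/(2m)$. Let $\Gamma$ be the group of $m$th roots of unity, and let $\kappa(z)$ be the uniform law on $\Gamma z$. Take $z=\ee^{\ii\chi(\alpha+\tau)}$, where $\chi$ is a fair sign and $\tau$ is an independent, finitely supported real variable. We claim that, if $\max|\tau|$ is small enough in terms of $m$, the unique barycenter of $\kappa(z)$ is
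\begin{equation}\label{eq:poles}
\begin{cases}
\kappa\{\E\cos(\alpha+\tau)\},&\text{if }\E\sin\tau<0,\\
\kappa\{\ee^{2\ii\alpha}\E\cos(\alpha-\tau)\},&\text{if }\E\sin\tau>0.
\end{cases}
\end{equation}

Put $F(x)=\E\dist^2(x,\Gamma z)$. Every $\beta$ satisfies $\E W_2^2\{\beta,\kappa(z)\}\ge\int F\,d\beta$, with equality for $\beta=\kappa(x)$. So every barycenter attains equality and is carried by the minimizers of $F$. For $t\ge0$,
\[
F(t\ee^{\ii\theta})=t^2+1-2t\psi(\theta),\qquad
\psi(\theta)=\E\cos\dist\{\theta,\chi(\alpha+\tau)+4\alpha\mathbb Z\}.
\]
If $\tau=0$, then $\psi(\theta)=\cos\alpha\,\cos\dist(\theta,2\alpha\mathbb Z)$. In general $\psi$ differs from this function by at most $\max|\tau|$. When $\max|\tau|<\alpha/2$ is small enough, all maximizers of $\psi$ thus lie within $\alpha/2$ of $2\alpha\mathbb Z$. The function $\psi$ has period $4\alpha$, and for $|\theta|\le\alpha/2$,
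\[
\psi(\theta)=\cos\theta\;\E\cos(\alpha+\tau),\qquad
\psi(2\alpha+\theta)=\cos\theta\;\E\cos(\alpha-\tau).
\]
Since $\psi(2\alpha)-\psi(0)=2\sin\alpha\,\E\sin\tau$, the minimizers of $F$ form exactly the orbit in \eqref{eq:poles}. Each point of this orbit has a unique nearest point in $\Gamma z$, and this defines a bijection between the orbits. Equality in the transport bound forces this bijection to carry $\beta$ to $\kappa(z)$. Hence $\beta$ is uniform, which proves the claim.

\emph{Step 2: the vertices of the cube.}
Let $\mathcal F$ be a family of proper nonempty coalitions. Take the $S_j$ independent and uniform on $\{\pm1,\ldots,\pm q\}$, and put
\[
\chi=\prod_j\operatorname{sign}S_j,\qquad
\xi_j=1-q\,\mathbf 1\{|S_j|=q\}.
\]
The $\xi_j$ are independent and centered. Let $\Psi$ be the multilinear polynomial on $\R^d$ with $\Psi(\mathbf 1_A)=1$ for $A\in\mathcal F$, and $\Psi(\mathbf 1_A)=-1$ otherwise. Then $\E\{\Psi(\xi)\mid S_A\}=\Psi(\xi_A,0)$. Add to $\Psi$ a constant of absolute value less than one, chosen so that none of these finitely many conditional values is zero.

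For small $\delta>0$, set
\[
\tau=\arcsin\{\delta\Psi(\xi)\},\qquad
\nu_{\bS}=\kappa\bigl(\ee^{\ii\chi(\alpha+\tau)}\bigr).
\]
Given $S_A$ with $A\ne[d]$, the sign $\chi$ is fair and independent of $\tau$. By Step 1, $M_A$ is unique, and the sign of $\Psi(\xi_A,0)$ selects its position. As $\delta\to0$, the two positions tend to $\kappa(\cos\alpha)$ and $\kappa(\ee^{2\ii\alpha}\cos\alpha)$. Their squared distance is $4\sin^2\alpha\cos^2\alpha$. Since $\Psi(0)<0$, the law $M_\varnothing$ tends to the first, and $\U\to\sin^2\alpha$. Hence
\[
\V(A)/\U\to4\cos^2\alpha\;\Pbb\{\Psi(\xi_A,0)>0\}.
\]
All the $\xi_j$ equal one with probability at least $1-d/q$. The last probability is therefore within $d/q$ of $\mathbf 1\{A\in\mathcal F\}$. Choose $m$ and $q$ large, and then $\delta$ small. This gives $|\V(A)/\U-4\cdot\mathbf 1\{A\in\mathcal F\}|\le\varepsilon$ for all proper $A$, with the same attributes for every $\mathcal F$.

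\emph{Step 3: convex combinations.}
Write $v_A=4\sum_l\lambda_l\mathbf 1\{A\in\mathcal F_l\}$ with positive $\lambda_l$ summing to one. Rescale the example for each $\mathcal F_l$ to have joint disparity one, and translate it by $lL$. Let $\nu_s$ put mass $\lambda_l$ on the $l$th translated cell law.

In each stratum, the coupling problem of Lemma~\ref{lem:glue} is a linear program. Its polytope, indexed by tuples of atoms, does not depend on $L$. Its optimal value stays bounded as $L\to\infty$, because the clusters can be coupled separately. The cost of any vertex that charges a tuple meeting two clusters tends to infinity. There are finitely many vertices, so for large $L$ every minimizer keeps the clusters apart.

Thus $M_A$ is unique and puts mass $\lambda_l$ on the $l$th translated barycenter. The same argument with two marginals shows that, for large $L$, $W_2^2(M_A,M_\varnothing)$ is the $\lambda_l$-weighted sum of the clusterwise values. Therefore $\U=1$ and $\V=\sum_l\lambda_l\V_l$, where $\V_l$ is the game of the $l$th example. This proves the theorem.
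\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shapley}]
Let $\V_k^+$ and $\V_k^-$ be the means of $\V$ over the coalitions of size $k$ that contain and omit $j$, respectively. Then
\[
d\,\phi_j=\U+\sum_{k=1}^{d-1}(\V_k^+-\V_k^-),
\]
and each summand lies in $[-4\,\U,4\,\U]$. To approach the endpoints, apply Theorem~\ref{thm:direct} with $v_A=4\cdot\mathbf 1\{j\in A\}$ and with $v_A=4\cdot\mathbf 1\{j\notin A\}$.
\end{proof}

\section{Proofs for residual disparities}
The attributes are independent throughout this appendix. Let $\bS^B$ be obtained from $\bS$ by resampling the coordinates in $B$, and put $D(B)=\E W_2^2(\nu_{\bS},\nu_{\bS^B})$. Then
\begin{equation}\label{eq:RD}
\tfrac12D(B)\le\Res(B)\le D(B).
\end{equation}
The first inequality is Lemma~\ref{lem:glue}(i) in each stratum. For the second, use an independently drawn cell law of the stratum as a competitor.

\subsection{The upper bound}
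The next lemma combines the lifting of reversible chains used by Zolotov \cite{Z} with the passage from Markov type to Enflo type in \cite{NS02}.

\begin{lemma}[Approximate subadditivity]\label{lem:sub}
If $B_1,\ldots,B_m$ partition $B$, then $\Res(B)\le8\ln2\sum_i\Res(B_i)$.
\end{lemma}

\begin{proof}
Choose optimal plans between all pairs of cell laws so that reversing a pair transposes its plan. Start a Markov process $(\bS_t,Z_t)$ from $\Law(\bS,Z)$. Each block $B_i$ is resampled at rate one, and the score then moves along the plan from the old cell law to the new one. Each jump kernel $P_i$ is reversible for $\Law(\bS,Z)$. Thus $\mathcal L=\sum_i(I-P_i)$ is self-adjoint and nonnegative on the corresponding $L^2$ space. Writing $z$ for the score coordinate, we have
\[
\E|Z_t-Z_0|^2=2\langle z,(I-\ee^{-t\mathcal L})z\rangle
\le2t\langle z,\mathcal Lz\rangle=t\sum_iD(B_i).
\]
Given the trajectory of the attributes, $(Z_0,Z_t)$ couples $\nu_{\bS_0}$ and $\nu_{\bS_t}$.

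At time $t=\ln2$, the set $H$ of resampled coordinates contains each block independently with probability $1/2$. Hence $\E D(H)\le\ln2\sum_iD(B_i)$. The sets $H$ and $B\setminus H$ have the same law, and the triangle inequality gives $D(B)\le2D(H)+2D(B\setminus H)$. So $D(B)\le4\ln2\sum_iD(B_i)$. Now apply \eqref{eq:RD}.
\end{proof}

The following proof joins the maximal-volume idea of \cite{GHIM} with rounding by exponential clocks \cite{BNS}. We write $a(B)=\sum_{j\in B}a_j$.

\begin{lemma}[Square-root approximation]\label{lem:sketch}
Let $g$ be a nondecreasing subadditive function on the subsets of $[d]$, with $g(\varnothing)=0$. There are $a_j\ge0$ such that
\[
a(B)\le g(B)^2\le2d\,a(B)\qquad\text{for all }B .
\]
\end{lemma}

\begin{proof}
An element with $g(\{j\})=0$ does not affect $g$, so we set $a_j=0$ and discard it. On the remaining elements, maximize $\sum_j\log a_j$ subject to $a(C)\le g(C)^2$ for all nonempty $C$. The optimality conditions give multipliers $\lambda_C\ge0$ with
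\[
\sum_{C\ni j}\lambda_C=\frac1{a_j},\qquad
\sum_C\lambda_Cg(C)^2=\sum_C\lambda_Ca(C)\le d .
\]
For the sets with $\lambda_C>0$, take independent exponential times $\tau_C$ of rate $\lambda_C$. Then $\sigma_j=\min_{C\ni j}\tau_C$ is exponential with mean $a_j$.

Fix $B$. Select $C$ if $\tau_C=\sigma_j$ for some $j\in B\cap C$. The selected sets cover $B$. For $C$ meeting $B$, put
\[
Y_C=\max_{j\in B\cap C}\ \min_{C'\ni j,\ C'\ne C}\tau_{C'},
\]
where an empty minimum is infinite. This variable is independent of $\tau_C$, and $C$ is selected exactly when $\tau_C\le Y_C$. Hence
\[
\Pbb(C\text{ is selected})=\lambda_C\,\E\min(\tau_C,Y_C)
=\lambda_C\,\E\max_{j\in B\cap C}\sigma_j
\le\lambda_C\Bigl(2\sum_{j\in B\cap C}a_j^2\Bigr)^{1/2},
\]
where we used $\E\sigma_j^2=2a_j^2$. Monotonicity, subadditivity and Cauchy--Schwarz now give
\begin{align*}
g(B)&\le\sum_Cg(C)\,\Pbb(C\text{ is selected})\\
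&\le\Bigl(\sum_C\lambda_Cg(C)^2\Bigr)^{1/2}
\Bigl(2\sum_{j\in B}a_j^2\sum_{C\ni j}\lambda_C\Bigr)^{1/2}
\le\sqrt{2d\,a(B)} .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anova}(a)]
Let $g(B)$ be the minimum of $\sum_i\Res(B_i)$ over partitions of $B$. Since $\Res$ is nondecreasing, $g$ is nondecreasing and subadditive. Lemma~\ref{lem:sub} gives $g\le\Res\le(8\ln2)g$. With $a$ from Lemma~\ref{lem:sketch} and $K_0=8\ln2\,\sqrt{2d}<8\sqrt d$, we obtain
\[
\Res(B)\le K_0\sqrt{a(B)}\le K_0\,\Res(B).
\]
Let $C_t$ contain each $j$ independently with probability $1-\ee^{-ta_j}$. For nonempty $C$, define
\[
\mathsf I_C=\frac{K_0}{2\sqrt\pi}\int_0^\infty\Pbb(C_t=C)\,t^{-3/2}\,dt .
\]
Then
\[
\sum_{C:\,C\cap B\ne\varnothing}\mathsf I_C
=\frac{K_0}{2\sqrt\pi}\int_0^\infty\bigl(1-\ee^{-ta(B)}\bigr)t^{-3/2}\,dt
=K_0\sqrt{a(B)},
\]
which proves \eqref{eq:distortion}.
\end{proof}

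\subsection{The lower bound}
We use Theorem 1 of \cite{ANN} in the following form, obtained by rescaling. For every finite metric space $(\mathcal X,\Delta)$ and every $\varepsilon>0$, there are laws $\nu_x\in\mathcal P_2(\R^3)$ such that
\[
\Delta(x,y)\le W_2^2(\nu_x,\nu_y)\le(1+\varepsilon)\Delta(x,y)
\qquad(x,y\in\mathcal X).
\]

\begin{proof}[Proof of Theorem~\ref{thm:anova}(b)]
Let $k=\lfloor\sqrt d\rfloor$. Arrange $k^2$ of the attributes in a square, and let the score ignore the others. Apply the embedding with $\varepsilon=0.1$ to
\[
\Delta(s,t)=\max_i\sum_l|s_{il}-t_{il}|,\qquad s,t\in\{0,1\}^{k\times k}.
\]
By \eqref{eq:RD}, each row $B_i$ has $\Res(B_i)\ge k/4$. Each transversal $H$, consisting of one attribute from every row, has $\Res(H)\le1.1$.

Suppose that $J(B)=\sum_{C:\,C\cap B\ne\varnothing}\mathsf I_C$ satisfies \eqref{eq:distortion}, and let $H$ be a uniform transversal. If $C$ meets exactly $m$ rows, then concavity in $m\in[0,k]$ gives
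\[
\Pbb(C\cap H\ne\varnothing)\ge1-(1-1/k)^m\ge(1-\ee^{-1})\frac mk .
\]
Multiply by $\mathsf I_C$ and sum over $C$. We obtain
\[
1.1\,K\ge\E J(H)\ge\frac{1-\ee^{-1}}k\sum_{i=1}^kJ(B_i)\ge(1-\ee^{-1})\frac k4 .
\]
Since $(1-\ee^{-1})/4.4>1/7$, this gives $K\ge k/7$.
\end{proof}

\end{document}
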